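\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\s}{\bm{s}}
\newcommand{\x}{\bm{x}}
\newcommand{\e}{\bm{e}}

\title{Monotone and Backward Rewards in Recommender Systems:\\ How Short Can the Proofs Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The way a recommendation platform pays its creators determines much of what its users get to see. Yao et al.\ (2023) proved two theorems on this design problem, one negative and one positive, and we give simpler, self-contained proofs of both. First, in their Trend versus Niche games with $n$ creators and $K$ ranked positions, every \emph{Merit-based Monotone Mechanism} has a unique equilibrium, which attains at most a $\frac{K}{K+1}(1+\frac1n)$ fraction of the optimal welfare. Our proof uses one two-sided bound on rewards and one comparison profile, and it replaces the original asymptotic error term by a sharp one. Second, every \emph{Backward Rewarding Mechanism} induces a potential game, and the potential is the welfare when the mechanism's parameters are the users' attention weights. We obtain this by deleting one entry from a sorted list. A pure equilibrium exists whenever the potential attains its maximum. The original statement omits this condition, and an example shows that it cannot simply be dropped.
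\end{abstract}

\section{Introduction}

Recommendation platforms depend on independent creators, who choose their topics with an eye on what the platform will pay. When a share of a large audience is worth more than the whole of a small one, creators gather on the popular topic and the remaining users are left with nothing relevant. A rule for rewarding content should therefore be judged by the social welfare of the equilibria it induces.

\citet{yao2023rethinking} study this question in the \emph{content creator competition} ($C^3$) game. Their Theorem~1 shows that all Merit-based Monotone Mechanisms ($\cM^3$) lose welfare in a family of games with one trend and many niches. Their Theorem~2 offers a remedy: Backward Rewarding Mechanisms (BRM) induce potential games, and one of them has the welfare as its potential. Either may be regarded as the main theorem of that paper, so we treat both.

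Our proofs rest on three observations. 1.~In a Trend versus Niche game under $\cM^3$, each user whom a creator serves earns her between $a/n$ and $a$, where $a$ is the reward for serving a user alone. The trend has $n+1$ users and a niche has one, which settles the equilibrium. 2.~The welfare loss can be read off one explicit profile, with no information about the optimum. 3.~A backward reward is the amount by which a ranked sum drops when the creator's score is deleted. What remains after the deletion does not depend on her action, so the ranked sum gives a potential.

The arguments use only the definitions. We recover the first theorem with a sharp bound for every $n$, and the potential identities of the second with no added assumption. One clause needs a correction. The second theorem was stated as giving a pure equilibrium for arbitrary action sets and costs, which is false. We prove it whenever the potential attains its maximum, as the original deduction also requires. This covers all finite games, and all games with compact action sets and continuous scores and costs.

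\section{Related Work}

Game-theoretic design for strategic content providers goes back at least to \citet{benporat2018}, whose Shapley mediator induces a potential game and is a member of BRM. The closest work is \citet{yao2023rethinking}. The model, both classes of mechanisms, the potential function, and the original forms of Theorems~\ref{thm:m3} and~\ref{thm:brm} and Corollary~\ref{cor:tvn} are theirs. Later studies consider, for instance, creators who act in groups \citep{yu2025} and marginal-contribution payments under a budget \citep{anagnostides2026}. We know of no proofs of the two theorems beyond those in the original paper, so we compare with those.

For the negative result, Yao et al.\ compute a creator's utility before and after she switches to the trend, bound a ratio of total rewards in two cases, and then check separately that the all-trend profile is stable. For the welfare bound they introduce local maximizers, determine their shape, derive optimality conditions for the number of creators on the trend, and let $n$ grow. Dominance of the trend is implicit in their first step, and our comparison profile belongs to the family they examine. Our contribution is to show that the case distinction, the stability check, the local maximizers, the optimality conditions and the limit can all be removed.

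For the positive result, they compare the rankings before and after a deviation and follow the scores whose positions change. They also describe BRM as a congestion game on a continuum of resources. This suggests a second proof, in which the potential of \citet{rosenthal1973} is integrated over the resources and then converted back to a ranked sum. Our proof involves one ranking and no auxiliary game.

The principle behind our proof is classical. Paying agents their marginal contributions is the idea of the VCG mechanism \citep{vickrey1961,clarke1971,groves1973} and a standard way to design potential games \citep{wolpert1999,marden2013}. It is also well known that a game has an exact potential when each utility differs from a common function by a term that its owner cannot affect \citep{facchini1997,ui2000}. For constant weights, our deletion identity is the usual computation of VCG payoffs in a position auction \citep{edelman2007,varian2007}. For the Shapley mediator, it is an instance of the potential of \citet{hart1989}. Yao et al.\ regard the resemblance to VCG as conceptual rather than technical. What we add is the observation that every BRM is exactly a marginal-contribution rule.

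\section{The Model of Content Creator Competition}

We use the $C^3$ game of \citet{yao2023rethinking}, which has the following ingredients.

\begin{enumerate}
\item \textbf{Creators and users.} Each creator $i\in[n]$ picks an action $\s_i$ from a nonempty set $\cS_i\subseteq\RR^d$ at a cost $c_i(\s_i)\in\RR$. We write $\s=(\s_1,\dots,\s_n)\in\cS=\prod_i\cS_i$. A user $\x$ is drawn from a distribution $\cF$ and gives creator $i$ the score $\sigma_i(\x)=\sigma(\s_i;\x)\in[0,1]$, which is measurable in $\x$.

\item \textbf{Rewards and utilities.} For each user, a mechanism pays creator $i$ an amount $M(\sigma_i;\sigma_{-i})\ge0$, where $\sigma_{-i}$ is the multiset of the other creators' scores. The same function $M$ applies to everyone, so creators with equal scores are paid equally. The utility of creator $i$ is
\[
u_i(\s)=\EE_{\x\sim\cF}\big[M(\sigma_i(\x);\sigma_{-i}(\x))\big]-c_i(\s_i).
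\]

\item \textbf{Social welfare.} Users attend to ranked positions with weights $r_1\ge\dots\ge r_n\ge0$, where $r_1>0$.\footnote{The condition $r_1>0$ is implicit in the original statements. Without it the ratio in Theorem~\ref{thm:m3} is $0/0$, and $M[r_1,\dots,r_n]$ is not a BRM.} With $\sigma_{(k)}(\x)$ denoting the $k$-th largest score, the welfare is
\[
W(\s)=\EE_{\x\sim\cF}\Big[\sum_{k=1}^n r_k\,\sigma_{(k)}(\x)\Big]-\sum_{i=1}^n c_i(\s_i).
\]
\end{enumerate}

\paragraph{The design question.} A profile is a pure Nash equilibrium (PNE) if no creator gains by changing only her own action. The platform wants a mechanism under which a PNE exists and maximizes $W$. The next section shows how monotone rewards miss this goal, and the one after it turns to backward rewards.

\section{The Welfare Loss of Merit-based Monotone Mechanisms}

The negative result concerns a class of mechanisms given by axioms, and a family of games in which all of them behave alike.

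\begin{definition}[$\cM^3$]
A mechanism $M$ belongs to $\cM^3$ if it has the following properties.
\begin{itemize}
\item Merit-based:
\begin{itemize}
\item (Normality) $M(0;\sigma_{-i})=0$ always, and $M(1;\{0,\dots,0\})>0$.
\item (Fairness) If $\sigma_i\ge\sigma_j$, then $M(\sigma_i;\sigma_{-i})\ge M(\sigma_j;\sigma_{-j})$.
\item (Negative Externality) Raising other creators' scores never raises $M(\sigma_i;\sigma_{-i})$.
\end{itemize}
\item Monotonicity: raising a score never lowers the total reward $\sum_i M(\sigma_i;\sigma_{-i})$.
\end{itemize}
\end{definition}

\begin{definition}[TvN Games]
Let $1\le K\le n$. In a \emph{Trend versus Niche} (TvN) game, each creator chooses at no cost one of $n$ topics, the unit basis vectors $\e_1,\dots,\e_n$ of $\RR^n$. There are $2n$ equally likely users: $n+1$ at the trend $\e_1$, and one at each niche $\e_2,\dots,\e_n$. The score is $\sigma(\s_i;\x)=\s_i^\top\x$, and $r_k=0$ for $k>K$.
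\end{definition}

\begin{theorem}\label{thm:m3}
In every TvN game and under every $M\in\cM^3$:
\begin{enumerate}
\item the action $\e_1$ is strictly dominant for each creator, so $\s^*=(\e_1,\dots,\e_1)$ is the only Nash equilibrium, pure or mixed;
\item its welfare satisfies
\begin{equation}\label{eq:ratio}
\frac{W(\s^*)}{\max_{\s\in\cS}W(\s)}\le\frac{K}{K+1}\Big(1+\frac1n\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:m3} contains the proof, which does not use Fairness. The right side of \eqref{eq:ratio} is below $\frac{K}{K+1}+\frac1n$, so it implies the original bound $\frac{K}{K+1}+O(\frac1n)$. It is also below $1$ whenever $n>K$. A remark after the proof shows that equality holds when $r_1=\dots=r_K$.

\section{Backward Rewarding Mechanisms as Marginal Contributions}

Theorem~\ref{thm:m3} holds because the total reward attached to a user cannot shrink as more creators arrive. Backward rewards are free of this constraint.

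\begin{definition}[BRM]
Let $f_1\ge\dots\ge f_n\ge0$ be Riemann integrable functions on $[0,1]$ with $f_1>0$. Given scores sorted as $\sigma_1\ge\dots\ge\sigma_n$, and with $\sigma_{n+1}=0$, the \emph{Backward Rewarding Mechanism} $M[f_1,\dots,f_n]$ pays
\begin{equation}\label{eq:brm}
M(\sigma_i;\sigma_{-i})=\sum_{k=i}^n\int_{\sigma_{k+1}}^{\sigma_k}f_k(t)\,dt.
\end{equation}
\end{definition}

\subsection{The Potential of BRM}

Put $F_k(y)=\int_0^y f_k(t)\,dt$. For a multiset of $m\le n$ scores, listed as $y_1\ge\dots\ge y_m$, define the \emph{ranked sum} $\Phi=\sum_{k=1}^m F_k(y_k)$. Let
\[
P(\s)=\EE_{\x\sim\cF}\big[\Phi(\sigma_1(\x),\dots,\sigma_n(\x))\big]-\sum_{i=1}^n c_i(\s_i).
\]
Recall that a function on $\cS$ is an \emph{exact potential} if every unilateral deviation changes it by the same amount as it changes the deviator's utility \citep{monderer1996}.

\begin{theorem}\label{thm:brm}
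Fix a $C^3$ game and a mechanism $M=M[f_1,\dots,f_n]$ in BRM.
\begin{enumerate}
\item The function $P$ is an exact potential. Every maximizer of $P$ is a PNE, so a PNE exists whenever $P$ attains its maximum.
\item If $f_k\equiv r_k$ for all $k$, then $P=W$. In this case a welfare-optimal PNE exists if and only if $W$ attains its maximum.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:brm} by showing that \eqref{eq:brm} is creator $i$'s marginal contribution to $\Phi$. Neither the ordering nor the signs of the $f_k$ play a role.

\subsection{Notes on Existence and Optimality of Equilibria}

\citet{yao2023rethinking} state the existence clauses of Theorem~\ref{thm:brm} without asking that a maximum be attained. The next proposition, proved in Appendix~\ref{app:exist}, shows that the condition is mild and that the unconditional statement fails.

\begin{proposition}\label{prop:exist}
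The potential $P$ attains its maximum if every $\cS_i$ is finite. More generally, it does so if every $\cS_i$ is compact, $\sigma(\cdot\,;\x)$ is continuous on $\cS_i$ for every $\x$, and every $c_i$ is lower semicontinuous. On the other hand, there is a $C^3$ game with no PNE under $M[r_1,\dots,r_n]$.
\end{proposition}

Theorem~\ref{thm:brm} leaves room for equilibria that are not optimal. As Yao et al.\ observed, TvN games have none. We include a short exchange argument in Appendix~\ref{app:tvn}.

\begin{corollary}\label{cor:tvn}
In a TvN game under $M[r_1,\dots,r_n]$, every PNE maximizes $W$.
\end{corollary}

\section{Conclusion}

Each of the two theorems has a brief explanation. In a TvN game under $\cM^3$, competition divides a creator's reward per user by at most $n$, while the trend multiplies her audience by $n+1$. Under BRM, a creator is paid her marginal contribution to a ranked sum, so a deviation benefits her exactly as much as it raises the expectation of that sum net of costs.

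\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:m3}}\label{app:m3}

\begin{proof}
Let $a=M(1;\{0,\dots,0\})>0$. All scores are $0$ or $1$, and by Normality a creator is paid only for the users of her own topic. Fix one such user. By Negative Externality, her reward for this user is at most $a$. By Monotonicity, the total reward for this user is at least $a$, its value when all other scores are $0$. This total is shared equally by the at most $n$ creators with score $1$, so she receives at least $a/n$. Hence, for all $\s_{-i}$ and all $j\ne1$,
\[
2n\,u_i(\e_1,\s_{-i})\ \ge\ (n+1)\frac an\ >\ a\ \ge\ 2n\,u_i(\e_j,\s_{-i}).
\]
The strict inequality survives averaging over $\s_{-i}$, which proves the first claim.

Let $R=r_1+\dots+r_K$, so that $0<R\le Kr_1$ and $2n\,W(\s^*)=(n+1)R$. Let $\s'$ keep $K$ creators on the trend and send the other $n-K$ to distinct niches. Then
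\[
2n\,W(\s')=(n+1)R+(n-K)r_1\ \ge\ (n+1)R+(n-K)\frac RK\ =\ \frac{K+1}{K}\,nR.
\]
Dividing $(n+1)R$ by the right side gives \eqref{eq:ratio}.
\end{proof}

\paragraph{Remark (sharpness).} Suppose $r_1=\dots=r_K$. Any profile $\s$ with $q$ creators on the trend satisfies
\[
2n\,W(\s)\le r_1\big[(n+1)\min(q,K)+n-q\big]\le r_1(nK+n)=\frac{K+1}{K}\,nR,
\]
so \eqref{eq:ratio} is an equality.

\subsection{Proof of Theorem~\ref{thm:brm}}\label{app:brm}

\begin{proof}
Delete $\sigma_i$ from a sorted list $\sigma_1\ge\dots\ge\sigma_n$. The earlier entries keep their positions, and each later entry moves up by one. Since $F_n(\sigma_{n+1})=F_n(0)=0$,
\begin{equation}\label{eq:delete}
\Phi(\sigma_1,\dots,\sigma_n)-\Phi(\sigma_{-i})=\sum_{k=i}^n\big[F_k(\sigma_k)-F_k(\sigma_{k+1})\big]=M(\sigma_i;\sigma_{-i}).
\end{equation}
As $\Phi$ depends only on the multiset of scores, the two ends of \eqref{eq:delete} agree however the creators are labelled and ties are broken. Taking expectations gives
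\[
P(\s)-u_i(\s)=\EE_{\x\sim\cF}\big[\Phi(\sigma_{-i}(\x))\big]-\sum_{j\ne i}c_j(\s_j),
\]
which does not involve $\s_i$. So $P$ is an exact potential, and no creator can gain by deviating from a maximizer of $P$.

If $f_k\equiv r_k$, then $F_k(y)=r_ky$ and $P=W$. Every maximizer of $W$ is then a PNE, which proves the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

\begin{proof}
The finite case is contained in the compact one. The functions $F_k$ and the order statistics are continuous, so $\Phi$ is continuous and bounded on $[0,1]^n$. By dominated convergence, the expectation in $P$ is continuous in $\s$. Thus $P$ is upper semicontinuous on the compact set $\cS$ and attains its maximum.

For the counterexample, take $\cS_i=[0,1)$, $\sigma(\s_i;\x)=\s_i$, $c_i=0$ and $f_k\equiv r_k=1$ for all $i$ and $k$. The sum \eqref{eq:brm} telescopes to $\sigma_i$, so $u_i(\s)=\s_i$. At every profile, creator $i$ gains by moving to $(1+\s_i)/2$.
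\end{proof}

\subsection{Proof of Corollary~\ref{cor:tvn}}\label{app:tvn}

\begin{proof}
Let $w_j$ be the number of users at $\e_j$, and give each \emph{slot} $(j,k)\in[n]^2$ the value $w_jr_k$. A profile with $q_j$ creators on topic $j$ fills the $n$ slots $(j,k)$ with $k\le q_j$, and $2nW$ is their total value.

Suppose that at a PNE an empty slot $(l,h)$ is worth more than a filled slot $(j,k)$. Since the weights $r_k$ are nonincreasing, $l\ne j$, and moving one creator from topic $j$ to topic $l$ changes $2nW$ by
\[
w_l\,r_{q_l+1}-w_j\,r_{q_j}\ \ge\ w_l\,r_h-w_j\,r_k\ >\ 0.
\]
By Theorem~\ref{thm:brm} her utility also rises, a contradiction. So a PNE fills $n$ slots of largest value, and no profile has greater welfare.
\end{proof}

\end{document}
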